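\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{booktabs}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\vE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\EC}{E_{0}^{\mathrm{C}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Optimality of Grid Search over $\alpha$ for Computing Error Exponents under the Strong Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random coding exponent of a discrete memoryless channel is obtained from its $\alpha$-capacity by optimizing over the order $\alpha$.
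Each fixed order gives a convex problem, but the search over the order does not.
This paper determines how the cost of that search depends on the accuracy.
For a compound channel with a fixed number $s\geq 1$ of states and an $n$-bit description, a grid search computes the random coding exponent to additive accuracy $\eps$ in time $\eps^{-s/2}\poly(n,\log(1/\eps))$.
Assuming the strong exponential time hypothesis, no algorithm runs in time $\eps^{-s/2+\eta}\poly(n)$ for any $\eta>0$, even when the random coding exponent equals the reliability function.
In particular, the power $1/2$ is then optimal for a single channel.
If $s$ is part of the input, no algorithm runs in time $\poly(n,1/\eps)$ unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}
The Sibson mutual information (MI) $I_{\alpha}^{\mathrm{S}}$ \cite{sibson} and the Augustin--Csisz\'ar MI $I_{\alpha}^{\mathrm{C}}$ \cite{augustin,csiszar} have the same maximum over input distributions, the \textit{$\alpha$-capacity} $C_{\alpha}$.
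A main reason to compute these quantities is that they determine the exponents of channel coding.
Orders $\alpha>1$ give the correct decoding exponent \cite{dueck}.
Orders $\alpha<1$ give the random coding exponent
\begin{align}
\Er(R)=\max_{0\leq\rho\leq1}\ \rho\left(C_{1/(1+\rho)}-R\right), \label{eq:single}
\end{align}
which is the reliability function above the critical rate \cite{gallager}.

For a fixed order, the computation is well understood.
Arimoto \cite{arimoto} gave an alternating optimization (AO) algorithm.
Kamatsuka \textit{et al.} \cite{kky} derived further AO algorithms from reverse-channel characterizations of $\alpha$-MI and compared their speeds, and recent first-order methods appear in \cite{ctl,chuli}.
For the correct decoding exponent, the order can be eliminated altogether: the exponent is the value of one convex program (Remark \ref{rem:cde}), and Jitsumatsu and Oohama \cite{jo} gave AO algorithms for it.

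The error exponent behaves differently.
The function maximized in \eqref{eq:single} need not be concave \cite[Ch.~5]{gallager}, \cite{zac}, so one computes $C_{\alpha}$ on a grid of orders.
Grids are also used for Marton's source coding exponent \cite{marton}.
Boche and Deppe \cite{boche} studied the Turing computability of the reliability function, but that leaves open whether another variational characterization, or any other method, can be faster than the grid.

This paper shows that, under the strong exponential time hypothesis (SETH), no method improves on the grid's power of $1/\eps$.
We also treat compound channels with $s$ states, where each state has its own order.
Table \ref{tab:cost} summarizes the results.

\begin{table}[t]
\caption{Time needed for additive accuracy $\eps$, up to factors $\poly(n,\log(1/\eps))$}
\label{tab:cost}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
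Quantity & Upper bound & Lower bound \\
\midrule
$\alpha$-capacity & $1$ (convex) & -- \\
Correct decoding exponent & $1$ (convex) & -- \\
\midrule
\multicolumn{3}{@{}l}{Random coding exponent (\textbf{This work})} \\
\quad one channel & $\eps^{-1/2}$ & $\eps^{-1/2+\eta}$ (SETH) \\
\quad $s$ states, $s$ fixed & $\eps^{-s/2}$ & $\eps^{-s/2+\eta}$ (SETH) \\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following:
\begin{itemize}
\item We show that a grid of spacing about $\sqrt{\eps}$ suffices, which gives time $\eps^{-s/2}\poly(n,\log(1/\eps))$ for fixed $s$ (Theorem \ref{thm:upper}).
\item We encode a Boolean formula with $sb$ variables into $s$ channels of polynomial size, so that satisfiability changes the reliability function by nearly $4^{-b}$, up to a polynomial factor (Theorem \ref{thm:reduction}).
Hence the power $s/2$ is optimal under SETH, already at inverse-polynomial accuracy.
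For unbounded $s$, inverse-polynomial accuracy is NP-hard (Corollary \ref{cor:lower}).
\item Without any complexity assumption, we construct channels with alphabets of size $\poly(b)$ for which the function in \eqref{eq:single} has at least $2^{b-2}$ local maxima (Corollary \ref{cor:maxima}).
\end{itemize}
The alphabets of the constructed channels grow with the formula, and no lower bound is claimed for fixed alphabets.

Three ideas come from optimization theory.
Pardalos and Vavasis \cite{pv} showed that one nonconvex direction can make a problem NP-hard.
Ben-Tal and Nemirovski \cite{btn} described polygons with exponentially many vertices by repeated rotation and folding.
Balas \cite{balas} described the convex hull of a union of polyhedra.
The new difficulty is that a channel enforces linear constraints only through smooth penalties, and the resulting errors are far larger than $4^{-b}$.
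We make the penalties rotation invariant to high order.
The errors then depend only on $\alpha$, and a second component of the channel cancels them.

\section{Preliminaries}\label{sec:prelim}
Let $W(y|x)$ be a channel between finite alphabets $\mathcal{X}$ and $\mathcal{Y}$, and let $p$ be an input distribution.
We write $H$, $I$, $D$, and $D_{\alpha}$ for entropy, Shannon MI, Kullback--Leibler divergence, and R\'enyi divergence.
Logarithms are natural, $[s]:=\{1,\dots,s\}$, and $\ii:=\sqrt{-1}$.
The order is always $\alpha=1/(1+\rho)$ with $\rho\geq0$.

\begin{definition}
The Sibson and Augustin--Csisz\'ar MI are
\begin{align*}
I_{\alpha}^{\mathrm{S}}(p,W)&:=\min_{q_{Y}}D_{\alpha}(pW\,\|\,p\,q_{Y}), \\
I_{\alpha}^{\mathrm{C}}(p,W)&:=\min_{q_{Y}}\sum_{x}p(x)D_{\alpha}(W(\cdot|x)\,\|\,q_{Y}).
\end{align*}
We put $E_{0}:=\rho I_{\alpha}^{\mathrm{S}}$ and $\EC:=\rho I_{\alpha}^{\mathrm{C}}$.
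Then $E_{0}=-\log G$, where
\begin{align}
G(\rho,p,W):=\sum_{y}\Bigl(\sum_{x}p(x)W(y|x)^{\alpha}\Bigr)^{1+\rho}. \label{eq:G}
\end{align}
\end{definition}

\begin{definition}
For channels $W_{1},\dots,W_{s}$ on common alphabets and a rate $R>0$, the \textit{random coding} and \textit{sphere-packing exponents} are
\begin{align*}
\Er(R)&:=\max_{p}\min_{t\in[s]}\max_{0\leq\rho\leq1}\{\EC(\rho,p,W_{t})-\rho R\},\\
\Esp(R)&:=\sup_{p}\min_{t\in[s]}\sup_{\rho\geq0}\{\EC(\rho,p,W_{t})-\rho R\}.
\end{align*}
The \textit{reliability function} $E(R)$ is the best exponential decay rate, over codes of rate $R$, of the largest of the $s$ error probabilities.
\end{definition}

For $s=1$, the first formula reduces to \eqref{eq:single}.

\begin{prop}[{\cite[Ch.~10]{ck}, \cite{csiszar}}] \label{prop:operational}
We have $\Er(R)\leq E(R)$, and $E(R)\leq\Esp(R)$ wherever $\Esp$ is continuous.
\end{prop}

Suppose that each $W_{t}$ has an output that is reachable from every input.
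Then $\EC$ is bounded, so $\Esp$ is continuous at every $R>0$.

\begin{prop}[{\cite[Prop 2, Thms 1 and 2]{kky}}] \label{prop:vc}
Let $\rho>0$.
For a reverse channel $r(x|y)$, put $m_{r}(x):=\sum_{y}W(y|x)r(x|y)^{-\rho}$. Then,
\begin{align}
E_{0}(\rho,p,W)&=\max_{r}\Bigl\{-\log\sum_{x}p(x)^{1+\rho}m_{r}(x)\Bigr\}, \label{eq:vcS}\\
\EC(\rho,p,W)&=\max_{r}\Bigl\{\rho H(p)-\sum_{x}p(x)\log m_{r}(x)\Bigr\} \label{eq:vcC}\\
&=\min_{V}\{D(pV\|pW)+\rho I(p,V)\}. \label{eq:vcKL}
\end{align}
\end{prop}

These characterizations give a short proof of the following known identity (see \cite{poltyrev} and \cite[Lemma 18]{nakiboglu}).

\begin{lemma} \label{lem:SC}
For $\rho\geq0$,
\begin{align*}
\EC(\rho,p,W)=\max_{p'}\{E_{0}(\rho,p',W)-(1+\rho)D(p\|p')\}.
\end{align*}
\end{lemma}
\begin{proof}
The case $\rho=0$ is trivial. Otherwise, Jensen's inequality gives
\begin{align*}
&-\log\sum_{x}p'(x)^{1+\rho}m_{r}(x)-(1+\rho)D(p\|p')\\
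&\qquad\leq\rho H(p)-\sum_{x}p(x)\log m_{r}(x),
\end{align*}
with equality for $p'\propto(p/m_{r})^{\alpha}$.
Maximize over $r$ and use \eqref{eq:vcS} and \eqref{eq:vcC}.
\end{proof}

An \textit{instance} lists the rational entries of $W_{1},\dots,W_{s}$ and a rational rate $R$ in binary, and $n$ denotes its length.
Algorithms are deterministic.
SETH \cite{ip} states that for every $c<1$ there is a $w$ such that satisfiability of formulae in conjunctive normal form (CNF), with $m$ variables and $w$ literals per clause, cannot be decided in time $O(2^{cm})$.

\section{Computing Error Exponents by Grid Search}\label{sec:upper}
Let $L\geq1$ be an integer such that all positive channel entries are at least $e^{-L}$; one may take $L=n$.
Put $\Lambda:=|\mathcal{X}||\mathcal{Y}|(3L^{2}+2)$ and
\begin{align*}
F(\rho_{1},\dots,\rho_{s}):=\max_{p}\min_{t\in[s]}\{\EC(\rho_{t},p,W_{t})-\rho_{t}R\}.
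\end{align*}

\begin{theorem} \label{thm:upper}
Let $F_{J}$ be the maximum of $F$ on the grid $\{0,1/J,\dots,1\}^{s}$. Then,
\begin{align}
0\leq\Er(R)-F_{J}\leq\frac{\Lambda}{8J^{2}}. \label{eq:grid}
\end{align}
For fixed $s$, $\Er(R)$ can be computed to additive accuracy $\eps\in(0,1/2)$ in time $\eps^{-s/2}\poly(n,\log(1/\eps))$.
\end{theorem}
\begin{proof}
See Appendix \ref{proof:upper}.
\end{proof}

\begin{remark} \label{rem:cde}
No grid is needed above capacity.
The correct decoding exponent of $W$ is the minimum, over joint distributions $q_{X,Y}$, of the larger of $D(q_{X,Y}\|q_{X}W)$ and $R-H(q_{Y})-\vE^{q_{X,Y}}[\log W(Y|X)]$ \cite{dueck}.
Both expressions are convex in $q_{X,Y}$.
\end{remark}

\section{Optimality of Grid Search}\label{sec:lower}

\subsection{Main Results}
We call an instance \textit{tight} if $\Er(R)=E(R)=\Esp(R)>0$.
A lower bound for tight instances applies to all three functions.
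All formulae below have at least one clause and no empty clause.

\begin{theorem} \label{thm:reduction}
For every $\delta\in(0,1)$, there are a constant $N_{0}$ and an algorithm with the following property.
The input consists of integers $s,b\geq1$, an integer $N\geq\max\{N_{0},sb\}$, and a CNF formula $\Phi$ with $sb$ variables and at most $N$ occurrences of literals.
In time $\poly(N)$, the algorithm outputs a tight instance with $s$ channels and a rational number $E^{\circ}$ such that
\begin{align*}
E(R)&\geq E^{\circ}+\gamma\quad\text{if $\Phi$ is satisfiable},\\
E(R)&\leq E^{\circ}-\gamma\quad\text{otherwise},
\end{align*}
where $\gamma:=2^{-(2+\delta)b}N^{-88}$.
\end{theorem}

The proof occupies the remaining subsections.

\begin{cor} \label{cor:lower}
Consider the computation of $E(R)$ to additive accuracy $\eps$ on tight instances, and let $\eta>0$.
\begin{enumerate}
\item Assume SETH and fix $s\geq1$. No algorithm runs in time $\eps^{-s/2+\eta}\poly(n)$.
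\item Assume SETH and fix $s\geq1$ and $a>2/s$. No algorithm achieves $\eps=n^{-a}$ in time $O(n^{as/2-\eta})$.
\item Assume $\mathrm{P}\neq\mathrm{NP}$ and let $s$ be part of the input. No algorithm runs in time $\poly(n,1/\eps)$.
\end{enumerate}
\end{cor}
\begin{proof}
For 1), we may assume $\eta<s/2$. Choose $\delta$ so that $c:=(2+\delta)(s/2-\eta)/s<1$.
Given a formula with $m$ variables, put $b=\lceil m/s\rceil$, add unused variables, and apply Theorem \ref{thm:reduction}.
Any accuracy $\eps\in[\gamma/4,\gamma/2]$ decides satisfiability.
The total time would be $2^{cm}\poly(N)$ for every clause width, which contradicts SETH.

For 2), we may assume $as/2-\eta\geq1$.
Duplicating an input symbol changes none of the exponents.
Do so until $n^{-a}<\gamma$, so that $n\leq\gamma^{-1/a}+\poly(N)$.
The total time would be $\gamma^{-s/2+\eta/a}\poly(N)$, and we conclude as in 1).

For 3), take $b=1$ and $s=m$, so that $1/\gamma=\poly(N)$.
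\end{proof}

\subsection{Encoding Assignments by Angles}
From now on, constants, including those in $O(\cdot)$, depend only on $\delta$, and $N_{0}$ is sufficiently large.
Put
\begin{align*}
k_{0}&:=\lceil8/\delta\rceil, & j_{0}&:=\lceil b/k_{0}\rceil+\lceil10\log_{2}N\rceil,\\
\tau&:=\frac{N-1}{2N}, & \sigma&:=\tau^{j_{0}},\quad d:=\sigma^{3},\quad\beta:=\sigma^{3}4^{-b}.
\end{align*}
Since $j_{0}\leq2N$ and $(1-1/N)^{N}\geq1/4$,
\begin{align}
2^{-b/k_{0}}N^{-11}\leq\sigma\leq2^{-b/k_{0}}N^{-10}. \label{eq:sigma}
\end{align}

Split the variables of $\Phi$ into blocks $v^{1},\dots,v^{s}\in\{\pm1\}^{b}$.
We represent a block $v$ by the angle
\begin{align*}
\Theta(v):=\sum_{j=1}^{b}v_{1}\cdots v_{j}\,\theta_{j},\qquad\theta_{j}:=\arctan(\sigma\tau^{j}).
\end{align*}
From $z/(1+z^{2})\leq\arctan z\leq z$, we get $\theta_{j+1}\leq\tau(1+\sigma^{2})\theta_{j}\leq\theta_{j}/2$. Therefore,
\begin{align}
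\sum_{l>j}\theta_{l}\leq\theta_{j}-\theta_{b},\quad|\Theta(v)|\leq\sigma,\quad\theta_{b}\geq\frac{\sigma2^{-b}}{8}. \label{eq:angles}
\end{align}
In particular, the angles of distinct blocks differ by at least $2\theta_{b}$.
For a real $\phi$, let $v(\phi)$ be a block whose angle is nearest to $\phi$.

For a function $f$ and a distribution $p$ on the same set, write $f(p):=\sum_{x}p(x)f(x)$.
The next lemma turns $\Phi$ into linear equations $f_{t,l}(p)=0$.
Part 3) is the key property: the inequality $S_{t}\geq0$ remains tight when every equation is violated by exactly $d$.

\begin{lemma} \label{lem:encode}
In time $\poly(N)$, one can construct a set $\mathcal{X}_{0}$, a probability vector $(\omega_{l})$, functions $Z_{t},f_{t,l}\colon\mathcal{X}_{0}\to\mathbb{C}$ for $t\in[s]$, and numbers $\kappa\in[1,1+\sigma^{2}]$ and $\Omega\in[1,1/\sigma]$ as follows.
(Real numbers are computable to any polynomial number of bits.)
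Define
\begin{align*}
\bar{f}_{t}(p)&:=\sum_{l}\omega_{l}|f_{t,l}(p)|,\\
S_{t}(\phi,p)&:=\kappa+\Omega\bar{f}_{t}(p)-\re\bigl(e^{-\ii\phi}Z_{t}(p)\bigr).
\end{align*}
\begin{enumerate}
\item $|f_{t,l}|\leq1$ and $|Z_{t}-1|\leq\sqrt{\sigma}$.
The real and imaginary parts of all $f_{t,l}(x)$ are rationals with a common denominator at most $\poly(N)$.
\item $S_{t}(\phi,p)\geq0$ for all $|\phi|\leq1$ and all $p$. Some $p$ has $f_{t,l}(p)=0$ for all $t,l$.
\item If $(v^{1},\dots,v^{s})$ satisfies $\Phi$, then some $p$ has $|f_{t,l}(p)|=d$ and $S_{t}(\Theta(v^{t}),p)=0$ for all $t,l$.
\item Let $|\phi_{t}|\leq1$ and $\|p_{t}-p_{1}\|_{1}\leq\sigma$ for all $t$.
If $(v(\phi_{1}),\dots,v(\phi_{s}))$ does not satisfy $\Phi$, then $S_{t}(\phi_{t},p_{t})\geq\beta$ for some $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{proof:encode}.
\end{proof}

\subsection{Realizing the Encoding by Channels}
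We now build channels in which the order $\alpha$ selects the angle $\phi$.
Put $\mu:=d/\Omega$, so that $\sigma^{4}\leq\mu\leq\sigma^{3}$.

\begin{lemma} \label{lem:realize}
There are a constant $c>0$ and a smooth function $\vartheta$, defined near $1/2$ and depending only on $\delta$, with $\vartheta(1/2)=0<\vartheta'(1/2)$ and the following property.
In time $\poly(N)$, one can construct an instance $(W_{1},\dots,W_{s},R)$ with input alphabet $\mathcal{X}_{0}\times\mathcal{Z}$ and a rational $E^{*}\geq c\mu$.
Each $W_{t}$ has an output that is reachable from every input.
For an input distribution $P$ with marginal $p$ on $\mathcal{X}_{0}$, the function
\begin{align*}
\Delta_{t}(\rho,P):=E^{*}+\rho R-E_{0}(\rho,P,W_{t})
\end{align*}
satisfies the following, where $u$ is uniform on $\mathcal{Z}$.
\begin{enumerate}
\item If $\rho\geq0$ and $|\rho-1/2|\geq\sigma^{1/5}$, then $\Delta_{t}\geq c\mu\sigma^{2/5}$.
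\item If $|\rho-1/2|\leq\sigma^{1/5}$, then
\begin{align*}
\Delta_{t}\geq c\mu S_{t}(\vartheta(\rho),p)-O(\mu\sigma\beta).
\end{align*}
\item If $|\rho-1/2|\leq\sigma^{1/5}$, $S_{t}(\vartheta(\rho),p)=0$, and $|f_{t,l}(p)|=d$ for all $l$, then $\Delta_{t}(\rho,p\times u)=O(\mu\sigma\beta)$.
\item If $f_{t,l}(p)=0$ for all $l$, then $\Delta_{t}(1/2,p\times u)=O(\mu\sqrt{\sigma})$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{proof:realize}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reduction}}
Take the instance of Lemma \ref{lem:realize}. By Lemma \ref{lem:SC},
\begin{align}
&\EC(\rho,P,W_{t})-\rho R \notag\\
&\quad=E^{*}-\min_{P'}\{\Delta_{t}(\rho,P')+(1+\rho)D(P\|P')\}. \label{eq:master}
\end{align}
Lemma \ref{lem:encode}-2) and Lemma \ref{lem:realize}-4) give $\Er(R)\geq E^{*}-O(\mu\sqrt{\sigma})>0$.
For $\rho>1$, Lemma \ref{lem:realize}-1) bounds \eqref{eq:master} by $E^{*}-c\mu\sigma^{2/5}<\Er(R)$.
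Hence $\Esp(R)=\Er(R)$, and the instance is tight by Proposition \ref{prop:operational}.

Suppose that $(v^{1},\dots,v^{s})$ satisfies $\Phi$.
Take $p$ from Lemma \ref{lem:encode}-3), and choose $\rho_{t}=1/2+O(\sigma)$ with $\vartheta(\rho_{t})=\Theta(v^{t})$.
With $P=P'=p\times u$, Lemma \ref{lem:realize}-3) gives
\begin{align}
E(R)\geq E^{*}-O(\mu\sigma\beta). \label{eq:yes}
\end{align}

Conversely, suppose that $E(R)>E^{*}-c\mu\beta/2$.
By \eqref{eq:master}, there are $P$ and pairs $(\rho_{t},P_{t})$ such that
\begin{align*}
\Delta_{t}(\rho_{t},P_{t})+D(P\|P_{t})<c\mu\beta/2\quad\text{for all }t.
\end{align*}
Lemma \ref{lem:realize}-1) forces $|\rho_{t}-1/2|\leq\sigma^{1/5}$.
Let $p_{t}$ be the marginal of $P_{t}$ and put $\phi_{t}:=\vartheta(\rho_{t})$.
Then Lemma \ref{lem:realize}-2) yields
\begin{align*}
c\mu S_{t}(\phi_{t},p_{t})+D(P\|P_{t})<c\mu\beta.
\end{align*}
Both terms are nonnegative.
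Thus $S_{t}(\phi_{t},p_{t})<\beta$ for all $t$, and Pinsker's inequality gives $\|p_{t}-p_{1}\|_{1}=O(\sqrt{\mu\beta})\leq\sigma$.
By Lemma \ref{lem:encode}-4), $\Phi$ is satisfiable.

Let $E^{\circ}$ be a rational number within $\mu\sigma\beta$ of $E^{*}-c\mu\beta/4$.
In both cases, $E(R)$ lies on the required side of $E^{\circ}$ by at least
$c\mu\beta/8\geq\sigma^{8}4^{-b}\geq\gamma$,
where the last step uses \eqref{eq:sigma}. \hfill$\square$

\begin{cor} \label{cor:maxima}
For every $b\geq2$, there are a channel with alphabets of size $\poly(b)$ and a rate $R$ such that $\rho(C_{1/(1+\rho)}-R)$ has at least $2^{b-2}$ local maxima in $(0,1)$, separated by points of strictly smaller value.
\end{cor}
\begin{proof}
Take $s=1$, $\delta=1/2$, $N=\max\{N_{0},b\}$, and the single clause $v_{b}=+1$.
At $\rho=\vartheta^{-1}(\Theta(v))$, Lemmas \ref{lem:encode} and \ref{lem:realize} show that the function is at least $E^{*}-O(\mu\sigma\beta)$ if $v_{b}=+1$, and at most $E^{*}-c\mu\beta/2$ if $v_{b}=-1$.
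The latter bound also holds at $\rho=1/2\pm\sigma^{1/5}$.
Two blocks that differ only in $v_{b}$ have angles at the minimum distance $2\theta_{b}$, so they are adjacent when the angles are sorted.
The $2^{b-1}$ satisfying blocks therefore form runs of length at most two, and each run gives a local maximum.
\end{proof}

\section{Conclusion}
Under SETH, the time needed to compute the random coding exponent of a channel with a fixed number $s$ of states scales as $\eps^{-s/2}$, and a grid over the orders attains this power.
Under the same hypothesis, no reformulation that can be solved in time $\poly(n,\log(1/\eps))$ exists for the error exponent, in contrast to the correct decoding exponent.
The best joint dependence on the accuracy and the alphabet sizes remains open.

\appendices
\section{Proof of Theorem \ref{thm:upper}} \label{proof:upper}
We first show that, for every $p$ and every $W=W_{t}$,
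\begin{align}
\partial_{\rho}^{2}E_{0}(\rho,p,W)\geq-\Lambda,\qquad0\leq\rho\leq1. \label{eq:semiconvex}
\end{align}
Let $g_{y}(\rho)$ be the term of \eqref{eq:G} indexed by $y$.
Put $\pi_{y}:=p(\{x:W(y|x)>0\})$ and discard the terms with $\pi_{y}=0$.
With $r_{y}(x)\propto p(x)W(y|x)^{\alpha}$, differentiation gives
\begin{align}
(\log g_{y})'&=-D(r_{y}\|p), \notag\\
(\log g_{y})''&=\alpha^{3}\,\mathrm{Var}_{r_{y}}[\log W(y|X)]. \label{eq:second}
\end{align}
Here $D(r_{y}\|p)\leq L+\log(1/\pi_{y})$, the variance is at most $L^{2}$, and $g_{y}\leq\pi_{y}$. Therefore,
\begin{align*}
g_{y}''\leq\pi_{y}\bigl(3L^{2}+2\log^{2}\pi_{y}\bigr)\leq3L^{2}+2.
\end{align*}
Moreover, $G\geq\sum_{x}p(x)^{1+\rho}\geq1/|\mathcal{X}|$.
Since $(\log G)''\leq G''/G$, this proves \eqref{eq:semiconvex}.

The first inequality in \eqref{eq:grid} is immediate.
For the second, let $p$ attain $\Er(R)$.
For each $t$, let $(\rho_{t},p_{t})$ maximize
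\begin{align*}
E_{0}(\rho,p',W_{t})-(1+\rho)D(p\|p')-\rho R
\end{align*}
over $\rho\in[0,1]$ and $p'$.
By Lemma \ref{lem:SC}, the maximum is at least $\Er(R)$.
Fix $p'=p_{t}$.
Either $\rho_{t}\in\{0,1\}$ is a grid point, or the derivative in $\rho$ vanishes at $\rho_{t}$.
By \eqref{eq:semiconvex}, moving to the nearest grid point loses at most $\Lambda/(8J^{2})$.
Applying Lemma \ref{lem:SC} again proves \eqref{eq:grid}.

For the running time, we use the ellipsoid method \cite[Sec.~4.3]{gls}.
It computes the minimum of a polynomially bounded convex function on a product of simplices to accuracy $\eps$ in time polynomial in the dimension and $\log(1/\eps)$, provided that the function can be evaluated to any number of bits in polynomial time.
The objective in \eqref{eq:vcKL} is convex in $V$, and it is bounded by $L+\log|\mathcal{Y}|$ on the channels $V$ that vanish wherever $W$ does.
Thus $\EC$ can be evaluated in polynomial time.
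By \eqref{eq:vcKL}, $\EC$ is also concave in $p$, so a second application evaluates $F$.
Take $J=\lceil\sqrt{\Lambda/\eps}\rceil$ and evaluate $F$ to accuracy $\eps/2$ at all $(J+1)^{s}$ grid points.

\section{Proof of Lemma \ref{lem:encode}} \label{proof:encode}
\textit{Step 1: Variables and residuals.}
All variables are real and nonnegative; a complex variable stands for $\xi_{1}-\xi_{2}+\ii(\xi_{3}-\xi_{4})$.
Let $M\leq N$ be the number of clauses.
Put $\kappa_{j}:=\prod_{l=1}^{j}|1+\ii\sigma\tau^{l}|$ and $\kappa:=\kappa_{b}\leq1+\sigma^{2}$.

Each occurrence $o$ of a literal has a variable $\lambda_{o}$.
For each pair $(o,t)$, we introduce a \textit{chain} $z_{0},\dots,z_{b}$ by
\begin{align*}
z_{b}:=\lambda_{o},\qquad z_{j-1}:=a_{j}+\ii(a_{j}^{+}-a_{j}^{-}),\quad j\in[b],
\end{align*}
where $a_{j},a_{j}^{\pm}$ are new variables. Define
\begin{align*}
\hat{z}_{j-1}:=
\begin{cases}
z_{j-1}, & \text{if $o$ asserts }v^{t}_{j}=+1,\\
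\overline{z_{j-1}}, & \text{if $o$ asserts }v^{t}_{j}=-1,\\
a_{j}+\ii(a_{j}^{+}+a_{j}^{-}), & \text{otherwise}.
\end{cases}
\end{align*}
Let $Z_{t}:=1+\sigma\zeta_{t}$ for a new complex variable $\zeta_{t}$.
The \textit{residuals} of block $t$ and their weights are
\begin{align*}
&\hat{z}_{j-1}-(1+\ii\sigma\tau^{j})z_{j}, && \text{weight }\kappa_{j-1}/M,\\
&f_{C}:=\textstyle\sum_{o\in C}\lambda_{o}-1, && \text{weight }\kappa/M,\\
&Z_{t}-\textstyle\frac{1}{M}\sum_{o}z_{0}^{(o,t)}, && \text{weight }1.
\end{align*}
The first ranges over all chains $(o,t)$ and all $j$, and the second over all clauses $C$.
The weights do not depend on $t$ and sum to at most $3N^{2}$.
Let $\Sigma_{t}$ be the weighted sum of the moduli of these residuals.

\textit{Step 2: An inequality.}
Fix $|\phi|\leq1$ and a chain $(o,t)$.
Starting from $\psi_{0}:=\phi$, put $\psi_{j}:=v_{j}\psi_{j-1}-\theta_{j}$.
Here $v_{j}$ is the value that $o$ asserts for $v_{j}^{t}$, if there is one, and the sign of $\sin\psi_{j-1}$ otherwise (with $+1$ at zero).
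By induction,
\begin{align}
v_{1}\cdots v_{j}\,\psi_{j}=\phi-\sum_{l\leq j}v_{1}\cdots v_{l}\,\theta_{l}. \label{eq:psi}
\end{align}
Let $f_{j}$ be the $j$th residual of the chain. In all three cases,
\begin{align*}
\re(e^{-\ii\psi_{j-1}}z_{j-1})&\leq\re(e^{-\ii v_{j}\psi_{j-1}}\hat{z}_{j-1})\\
&\leq\frac{\kappa_{j}}{\kappa_{j-1}}\re(e^{-\ii\psi_{j}}z_{j})+|f_{j}|.
\end{align*}
Iterating and using \eqref{eq:psi}, we obtain
\begin{align*}
\re(e^{-\ii\phi}z_{0})\leq\kappa\lambda_{o}\cos(\phi-\Theta(v))+\sum_{j}\kappa_{j-1}|f_{j}|.
\end{align*}
Let $\mathcal{F}_{t}(\phi)$ be the set of occurrences that concern block $t$ and are false under $v(\phi)$.
If $o\in\mathcal{F}_{t}(\phi)$, then $v\neq v(\phi)$.
Hence $\theta_{b}\leq|\phi-\Theta(v)|\leq2$, and the cosine is at most $1-\theta_{b}^{2}/4$.
Summing over $o$ and using $\sum_{o}\lambda_{o}=M+\sum_{C}f_{C}$ gives
\begin{align}
&\kappa+\Sigma_{t}-\re(e^{-\ii\phi}Z_{t}) \notag\\
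&\quad\geq\frac{1}{M}\sum_{C}(|f_{C}|-f_{C})+\frac{\theta_{b}^{2}}{4M}\sum_{o\in\mathcal{F}_{t}(\phi)}\lambda_{o}. \label{eq:slack}
\end{align}

\textit{Step 3: Equality.}
Let $(v^{1},\dots,v^{s})$ satisfy $\Phi$, and prescribe a modulus in $[0,3\sigma^{2}]$ for every residual.
In each clause $C$, choose one true occurrence and set its $\lambda_{o}$ to one plus the modulus prescribed for $f_{C}$.
Set the other $\lambda_{o}$ to zero.

In the chain $(o,t)$, run the recursion of Step 2 from $\phi=\Theta(v^{t})$.
If $o$ is true, then \eqref{eq:angles} and \eqref{eq:psi} show inductively that $v=v^{t}$, so $\psi_{b}=0$.
With $d_{j}$ the modulus prescribed for $f_{j}$, put
\begin{align*}
m_{b}:=\lambda_{o},\quad m_{j-1}:=\frac{\kappa_{j}}{\kappa_{j-1}}m_{j}+d_{j},\quad z_{j}:=m_{j}e^{\ii\psi_{j}}.
\end{align*}
This agrees with $z_{b}=\lambda_{o}$, because $\psi_{b}=0$ or $\lambda_{o}=0$.
We have $a_{j}\geq0$ since all $|\psi_{j}|\leq2\sigma$.
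Let $a_{j}^{\pm}$ be the positive and negative parts of $\mathrm{Im}\,z_{j-1}$.
Then $\hat{z}_{j-1}=m_{j-1}e^{\ii v_{j}\psi_{j-1}}$, and so $|f_{j}|=d_{j}$.

Finally, set $Z_{t}:=e^{\ii\phi}(\kappa+\Sigma_{t})$, with $\Sigma_{t}$ computed from the prescribed moduli.
The last residual then has its prescribed modulus, and the left side of \eqref{eq:slack} vanishes.
Also, $|z_{j}|\leq2$ and $|\zeta_{t}|\leq2$.

A point at which all residuals vanish exists for every $\Phi$.
Apply the same construction with all moduli zero, using for each clause an assignment that satisfies that clause, and set $Z_{t}:=\frac{1}{M}\sum_{o}z_{0}^{(o,t)}$.
The same bounds hold.

\textit{Step 4: Removing small coefficients.}
A residual $f$ contains at most one term $\tau^{h}y_{0}$ with $1\leq h\leq3N$, where $y_{0}$ is $-\ii z_{j}$ or $\zeta_{t}$.
Introduce complex variables $y_{1},\dots,y_{h}$, and let $f'$ be $f$ with this term replaced by $y_{h}$. Then
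\begin{align}
f=f'+\sum_{g=1}^{h}\tau^{h-g}(\tau y_{g-1}-y_{g}). \label{eq:split}
\end{align}
If $f$ has weight $w$, replace it by $f'$, with weight $w$, and the residuals $\tau y_{g-1}-y_{g}$, with weights $w\tau^{h-g}$.
The total weight grows by a factor of at most $3$, and \eqref{eq:slack} remains true by the triangle inequality.

Given $d'\in[0,\sigma^{2}]$, prescribe $|f|=d'(1+\sum_{g}\tau^{h-g})$ in Step 3, and $|f_{C}|=d'$.
Choose the $y_{g}$ so that each $\tau y_{g-1}-y_{g}$ has modulus $d'$ and the direction of $f$.
By \eqref{eq:split}, $|f'|=d'$ as well, and $\Sigma_{t}$ is unchanged.
Moreover, $|y_{g}|\leq2$, so all variables can be taken in $[0,2]$.

\textit{Step 5: Normalization.}
There are $n_{0}=O(N^{3})$ variables $\xi_{1},\dots,\xi_{n_{0}}$, so $n_{0}\leq N^{4}$.
Put $\mathcal{X}_{0}:=\{0,1,\dots,n_{0}\}$ and $\xi_{x}:=2n_{0}p(x)$ for $x\geq1$.
Every point of $[0,2]^{n_{0}}$ arises from some $p$, and every affine function of $\xi$ has the form $f(p)$.

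Let $f_{t,l}$ be the residuals of block $t$ divided by $3n_{0}$.
Let $(\omega_{l})$ be the normalized weights, and let $\Omega$ be $3n_{0}$ times the total weight.
Then $1\leq\Omega\leq27N^{6}\leq1/\sigma$, and $S_{t}$ is the left side of \eqref{eq:slack}.

Every nonzero coefficient of a residual lies in $\{\pm1,\pm\ii\}\cdot\{1,\tau,1/M\}$, and $2n_{0}\sigma\leq\sqrt{\sigma}$.
This gives 1), with denominator $6NMn_{0}$.
Parts 2) and 3) follow from \eqref{eq:slack} and from Steps 3 and 4 with $d'=0$ and $d'=3n_{0}d$.

For 4), let $C$ be a violated clause.
If $f_{C}(p_{1})\leq-1/2$, then \eqref{eq:slack} gives $S_{1}(\phi_{1},p_{1})\geq1/M\geq\beta$.
Otherwise, some $o\in C$ has $\lambda_{o}(p_{1})\geq1/(2N)$.
This occurrence lies in $\mathcal{F}_{t}(\phi_{t})$ for some $t$, and $\lambda_{o}(p_{t})\geq1/(2N)-2n_{0}\sigma\geq1/(4N)$.
By \eqref{eq:slack} and \eqref{eq:angles}, $S_{t}(\phi_{t},p_{t})\geq\theta_{b}^{2}/(16N^{2})\geq\beta$.

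\section{Proof of Lemma \ref{lem:realize}} \label{proof:realize}
Put $k:=10k_{0}+20$. By \eqref{eq:sigma}, $\sigma^{2k_{0}}\leq4^{-b}$, and hence
\begin{align}
\sigma^{k/5}\leq\sigma\beta,\qquad d^{k}\leq\mu\sigma\beta. \label{eq:k}
\end{align}
We first construct channels with real entries and round them at the end.

\textit{Step 1: A nearly rotation-invariant penalty.}
No nonzero nonnegative polynomial has Gaussian mean zero.
Thus the vector of the first $k$ standard Gaussian moments, which is rational, lies in the interior of the convex hull of $\{(z,\dots,z^{k}):z\in\mathbb{Q}\}$.
After rescaling, we obtain a random variable $A_{1}$ with finitely many rational values in $[-1/4,1/4]$ and rational probabilities, whose first $k$ moments are those of a nondegenerate centered Gaussian.
Let $A:=A_{1}+\ii A_{2}$, where $A_{2}$ is an independent copy, and define
\begin{align*}
\Psi_{\rho}(z):=\vE\bigl[(1+\re(\bar{A}z))^{1+\rho}\bigr],\qquad|z|\leq1.
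\end{align*}
This function is convex and at least $1$.
Let $\Psi_{\rho}'$ denote its derivative along the real axis.

The first $k$ moments of $\re(\bar{A}e^{\ii\phi})$ do not depend on $\phi$.
So $\Psi_{\rho}$ has the same Taylor polynomial of degree $k$ along every ray from $0$.
For $\rho\leq1$, its value and its radial derivative at distance $d$ are therefore $\Psi_{\rho}(d)+O(d^{k})$ and $\Psi_{\rho}'(d)+O(d^{k})$ on every ray.
Convexity along the ray through $z$ gives
\begin{align}
\Psi_{\rho}(z)\geq\Psi_{\rho}(d)+\Psi_{\rho}'(d)(|z|-d)-O(d^{k}), \label{eq:tangent}
\end{align}
with equality up to $O(d^{k})$ when $|z|=d$.

\textit{Step 2: Noise with prescribed dependence on the order.}
Put $K:=k+1$. For a positive distribution $\nu$ on $\mathbb{Z}_{K}$, let
\begin{align*}
h(\rho,\nu):=\frac{1}{K}\sum_{j}(K\nu(j))^{\alpha}.
\end{align*}
Fix $\nu_{0}$ with distinct positive rational entries, and put $h_{0}:=h(\cdot,\nu_{0})$.
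Let $\mathcal{J}$ map $\nu$ to the derivatives of $h(\cdot,\nu)$ of orders $0,\dots,k-1$ at $\rho=1/2$.

The differential of $\mathcal{J}$ at $\nu_{0}$ is invertible.
Indeed, if a tangent vector $\dot{\nu}$ lies in its kernel, then $\alpha\mapsto\sum_{j}\dot{\nu}(j)(K\nu_{0}(j))^{\alpha-1}$ has a zero of multiplicity $k$ at $\alpha=2/3$ and a zero at $\alpha=1$.
A nonzero real exponential sum with $K$ terms has at most $K-1$ real zeros, counted with multiplicity, so $\dot{\nu}=0$.

Let $\mathcal{I}$ be a fixed compact interval around $1/2$.
By the inverse function theorem and Taylor's theorem, whenever $g=h_{0}+O(\sqrt{\sigma})$ in $C^{k}(\mathcal{I})$, there is $\nu=\nu_{0}+O(\sqrt{\sigma})$ with
\begin{align}
h(\rho,\nu)=g(\rho)+O(|\rho-1/2|^{k}),\qquad\rho\in\mathcal{I}. \label{eq:jet}
\end{align}

\textit{Step 3: The channels.}
For a value $a$ of $A$, put $\ell_{t,l,a}(x):=1+\re(\bar{a}f_{t,l}(x))\in[1/2,3/2]$.
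By Lemma \ref{lem:encode}-1), all these numbers are multiples of $1/B$ for an integer $B\leq\poly(N)$.
Let $\mathcal{Z}:=\mathbb{Z}_{2B}\times\mathbb{Z}_{K}$.
On input $(x,j_{1},j_{2})$, the channel $W_{t}$ has two kinds of outputs:
\begin{itemize}
\item $(l,a,y)$ with $y\in\mathbb{Z}_{2B}$. Its probability is $(1-\mu)\omega_{l}\Pr[A=a]/B$ if $(y-j_{1})\bmod2B<B\ell_{t,l,a}(x)$, and zero otherwise.
\item $y'\in\mathbb{Z}_{K}$. Its probability is $\mu\,\nu_{t,x}(y'-j_{2})$, where $\nu_{t,x}$ is chosen in Step 4.
\end{itemize}
The probabilities sum to one because $\vE[A]=0$.
Outputs of the second kind are reachable from every input.

The function $G$ is convex in $P$ and invariant under shifts of $\mathcal{Z}$, so
\begin{align}
G(\rho,P,W_{t})\geq G(\rho,p\times u,W_{t}). \label{eq:symmetrize}
\end{align}
Put $\Gamma_{\rho}(z):=2^{\rho}z^{1+\rho}$ and $H_{t}(\rho,p):=\sum_{x}p(x)h(\rho,\nu_{t,x})$.
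Substitution into \eqref{eq:G} gives
\begin{align}
&2^{\rho}G(\rho,p\times u,W_{t}) \notag\\
&\quad=(1-\mu)\sum_{l}\omega_{l}\Psi_{\rho}(f_{t,l}(p))+\mu\Gamma_{\rho}(H_{t}(\rho,p)). \label{eq:Gformula}
\end{align}

\textit{Step 4: Choice of the rate and the noise.}
Let $Q_{\nu}(\rho):=\Gamma_{\rho}(h(\rho,\nu))$.
As in \eqref{eq:second}, $\log Q_{\nu}$ is convex on $[0,\infty)$, and $(\log Q_{\nu_{0}})''>0$.
Hence $Q_{\nu}$ is convex and $Q_{\nu_{0}}''>0$.
Let $T$ be the tangent line of $Q_{\nu_{0}}$ at $1/2$.
Define $E^{*}$ and $R$ by the identity
\begin{align*}
2^{\rho}e^{-E^{*}-\rho R}=e^{\mu(T(\rho)-1)}=:U(\rho).
\end{align*}
Then $R=\log2+O(\mu)$ and $E^{*}=\mu(1-T(0))$, where $T(0)<Q_{\nu_{0}}(0)=1$. Also,
\begin{align}
\Delta_{t}(\rho,P)=\log\frac{2^{\rho}G(\rho,P,W_{t})}{U(\rho)}. \label{eq:Delta}
\end{align}

Choose $\mathcal{I}\subset[1/4,3/4]$ so that $T>0$ on $\mathcal{I}$.
Define $\bar{h}$, $w$, and $\chi$ on $\mathcal{I}$ by
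\begin{align}
\mu\Gamma_{\rho}(\bar{h})&=U(\rho)-(1-\mu)\Psi_{\rho}(d), \label{eq:hbar}\\
w&:=(1-\mu)\Psi_{\rho}'(d)/d,\qquad\chi:=w/\Gamma_{\rho}'(\bar{h}). \notag
\end{align}
Define also $\bar{h}_{0}$ by $\Gamma_{\rho}(\bar{h}_{0})=T$, and put $w_{0}:=\rho(1+\rho)\vE[A_{1}^{2}]$ and $\chi_{0}:=w_{0}/\Gamma_{\rho}'(\bar{h}_{0})$.
These three functions are positive and depend only on $\delta$.
We have $\Psi_{\rho}(d)=1+O(d^{2})$, $\Psi_{\rho}'(d)=w_{0}d+O(d^{2})$, and $d^{2}/\mu=\Omega d\leq\sigma^{2}$.
It follows that $\bar{h}$, $w$, and $\chi$ differ from $\bar{h}_{0}$, $w_{0}$, and $\chi_{0}$ by $O(\sigma)$ in $C^{k}(\mathcal{I})$.

Since $Q_{\nu_{0}}-T$ has a nondegenerate double zero at $1/2$, we can write $(h_{0}-\bar{h}_{0})/\chi_{0}=2(\rho-1/2)^{2}q(\rho)$ with $q$ positive and analytic. Put
\begin{align*}
\vartheta(\rho):=2\arcsin\bigl((\rho-1/2)\sqrt{q(\rho)}\bigr),
\end{align*}
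and shrink $\mathcal{I}$ so that $\vartheta$ is defined and $|\vartheta|\leq1$.
Then $\vartheta(1/2)=0<\vartheta'(1/2)$ and $h_{0}=\bar{h}_{0}+\chi_{0}(1-\cos\vartheta)$.
By Lemma \ref{lem:encode}-1), the function
\begin{align*}
g_{t,x}:=\bar{h}+\chi\cdot\bigl(\kappa+\Omega d-\re(e^{-\ii\vartheta}Z_{t}(x))\bigr)
\end{align*}
equals $h_{0}+O(\sqrt{\sigma})$ in $C^{k}(\mathcal{I})$.
Let $\nu_{t,x}$ be the distribution that \eqref{eq:jet} provides for $g_{t,x}$.

\textit{Step 5: Parts 2) and 3).}
Let $|\rho-1/2|\leq\sigma^{1/5}$.
Write $S:=S_{t}(\vartheta(\rho),p)$ and $\bar{f}:=\bar{f}_{t}(p)$.
By \eqref{eq:jet} and \eqref{eq:k},
\begin{align*}
H_{t}(\rho,p)=\bar{h}+\chi\cdot\bigl(S-\Omega(\bar{f}-d)\bigr)+O(\sigma\beta).
\end{align*}
In \eqref{eq:Gformula}, apply \eqref{eq:tangent} to the first term and the tangent inequality of $\Gamma_{\rho}$ at $\bar{h}$ to the second. We obtain
\begin{align}
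&2^{\rho}G(\rho,p\times u,W_{t}) \notag\\
&\overset{(a)}{\geq}(1-\mu)\Psi_{\rho}(d)+\mu w\Omega(\bar{f}-d) \notag\\
&\qquad+\mu\Gamma_{\rho}(\bar{h})+\mu w\bigl(S-\Omega(\bar{f}-d)\bigr)-O(\mu\sigma\beta) \notag\\
&\overset{(b)}{=}U(\rho)+\mu wS-O(\mu\sigma\beta), \label{eq:cancel}
\end{align}
where $(a)$ uses $d=\mu\Omega$ and \eqref{eq:k}, and $(b)$ follows from \eqref{eq:hbar}.
Here $U=1+O(\mu)$, $w$ is bounded below by a positive constant, and $0\leq\mu S=O(d)$.
Thus \eqref{eq:symmetrize}, \eqref{eq:Delta}, and \eqref{eq:cancel} give 2).

If $S=0$ and all $|f_{t,l}(p)|=d$, then $H_{t}=\bar{h}+O(\sigma\beta)$.
In that case $(a)$ is an equality up to $O(\mu\sigma\beta)$, which gives 3).

\textit{Step 6: Parts 1) and 4).}
Let $\nu$ be any of the $\nu_{t,x}$.
Then $Q_{\nu}=Q_{\nu_{0}}+O(\sqrt{\sigma})$ on $\mathcal{I}$.
The convex function $Q_{\nu}-T$ is therefore $O(\sqrt{\sigma})$ at $1/2$, and at least $c_{1}\sigma^{2/5}$ at $1/2\pm\sigma^{1/5}$, for a constant $c_{1}>0$.
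By convexity, it is at least $c_{1}\sigma^{2/5}$ whenever $|\rho-1/2|\geq\sigma^{1/5}$.
For such $\rho$, \eqref{eq:symmetrize}, \eqref{eq:Gformula}, and $\Psi_{\rho}\geq1$ give
\begin{align*}
2^{\rho}G(\rho,P,W_{t})&\geq1-\mu+\mu\min_{x}Q_{\nu_{t,x}}(\rho)\\
&\geq1+\mu(T(\rho)-1)+c_{1}\mu\sigma^{2/5}.
\end{align*}
If $\rho\leq1/\sigma$, then $U=1+\mu(T-1)+O(\mu\sigma)\leq2$, because $\mu\leq\sigma^{3}$.
So 1) follows from \eqref{eq:Delta}.
If $\rho>1/\sigma$, the outputs of the second kind give $E_{0}\leq\log(1/\mu)+O(1)$, whereas $\rho R\geq1/(2\sigma)$.
So $\Delta_{t}\geq1$, and 1) holds again.

Under the hypothesis of 4), the right side of \eqref{eq:Gformula} at $\rho=1/2$ equals $1-\mu+\mu T(1/2)+O(\mu\sqrt{\sigma})=U(1/2)+O(\mu\sqrt{\sigma})$.
This proves 4).

\textit{Step 7: Rounding.}
The alphabets have size $\poly(N)$, and all positive entries are at least $2^{-\poly(N)}$.
The first $k$ Taylor coefficients of $g_{t,x}$ at $1/2$ are fixed elementary expressions in $d$, $\Omega$, $\kappa$, and $Z_{t}(x)$.
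From them, $\nu_{t,x}$ is computed by the geometrically convergent iteration of the inverse function theorem.
Hence all numbers can be computed to any polynomial number of bits in time $\poly(N)$.

Replace each $W_{t}$ by a rational channel whose entries agree with those of $W_{t}$ within a factor $e^{\pm\mu\sigma\beta}$.
Since $G$ is monotone and homogeneous of degree one in $W$, this changes $E_{0}$ by at most $\mu\sigma\beta$ for every $\rho$ and $P$.
Finally, round $R$ and $E^{*}$ upward to rationals, by at most $\mu\sigma\beta$.
Parts 1)--4) remain true after decreasing $c$.

\end{document}
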